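# Drifting to Modes: What Leave-One-Out Diffusions Generate

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion samplers for discrete data can be driven by leave-one-out (LOO) predictions, which ignore the noisy state of the position being predicted. This raw LOO drift is known to leave the prescribed marginal path, yet it has outperformed the correct drift on text. We study what it generates when the predictions are exact. Without resets, it performs local optimization: for a regular simplex embedding and a generic data law, the output almost surely settles at a local mode of the data. No other equal-norm embedding guarantees that the output settles at all. With resets at rate $\lambda(t)\sim\rho/(1-t)$, the limiting bias for simplex embeddings is exponentially small in $\rho$ but generically nonzero. The schedules used so far have $\rho=1$. For binary data near the uniform law, we show that this value produces sampling at temperature one half, to first order.

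## 1 Introduction

Continuous diffusion models generate a token sequence by moving each position toward a predicted token embedding. Wald (2026) proposed making this prediction from the other positions alone, and combining the motion with repeated resets to token embeddings. For a sequence $Y$ with corrupted embeddings $X_t^Y$, the two relevant posteriors are

$$
p_{i,t}(a\mid x)=\mathbb P(Y_i=a\mid X^Y_t=x),\qquad
q_{i,t}(a\mid x_{-i})=\mathbb P(Y_i=a\mid X^Y_{-i,t}=x_{-i}).
$$

Wald proves that resets may use $q_{i,t}$ without changing the marginals, as long as the drift uses $p_{i,t}$. A counterexample shows that using $q_{i,t}$ in the drift changes them. However, the two samplers that do so, pure diffusion (PD-LOO) and repeated-reset diffusion (RJD-LOO), beat their corrected versions in word validity on Text8 and in MAUVE on LM1B.

We ask what these samplers generate. The counterexample leaves this open, since a process with incorrect intermediate marginals can still end at the data law. A single bit already shows a systematic effect. If its rarer value has probability $0.4$, then PD-LOO outputs that value with probability $0$ and RJD-LOO with probability $1/3$. With several dependent positions, each one moves toward a target set by the others, and even convergence is unclear.

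For discrete diffusion, Casado Noguerales et al. (2026) measure experimentally the effect of confusing the two posteriors. The closest mathematical results concern learning in games under Brownian noise. They identify the possible limits and prove local stability (Mertikopoulos & Moustakas, 2010; Cauvin et al., 2025). Our question requires global convergence, and it requires control of the output law when resets prevent convergence. Appendix A discusses related work further.

We prove the following results.

- **Local modes.** For a regular simplex embedding and generic data, PD-LOO almost surely settles at a local mode, and every local mode occurs (Theorem 3.1). For binary tokens, the data may have arbitrary support.
- **A characterization of the simplex.** For every other equal-norm embedding, there is an open set of data laws on which the output almost surely never settles (Theorem 3.3).
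- **The reset threshold.** For simplex embeddings and generic data, RJD-LOO is asymptotically exact precisely when $\rho=\lim_{t\uparrow1}(1-t)\lambda(t)$ is infinite. Otherwise its bias lies between two exponentials in $\rho$ (Theorem 4.1).
- **An implicit temperature.** At $\rho=1$, a binary law $p$ near uniform is replaced, to first order, by the law proportional to $p^2$. This holds for interactions of every order (Theorem 4.3).

## 2 Samplers with raw leave-one-out drift

Let $\mathcal V$ be a finite vocabulary with at least two tokens, and let $Y\sim p$ take values in $\mathcal V^L$. The embedding $e:\mathcal V\to\mathbb R^d$ is injective, with $\|e(a)\|=r$ for all $a$. Put

$$
\delta(a,b)=\tfrac12\|e(a)-e(b)\|^2=r^2-\langle e(a),e(b)\rangle .
$$

We call $e$ a *regular simplex* if $\delta(a,b)$ takes a single value $\delta$ for $a\ne b$. One-hot embeddings and all binary embeddings have this property.

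Write $y^{i\leftarrow a}$ for $y$ with its $i$th token replaced by $a$. Two strings are *neighbors* if they differ at exactly one position. A *local mode* is a string that is strictly more probable than all its neighbors. The law $p$ is *tie-free* if neighbors in its support have different probabilities.

### 2.1 The process

As in the main experiments of Wald (2026), paths start at zero. Rescaling $e$ makes the diffusion coefficient one, and a time change makes the bridge clock linear. Let $\lambda\ge0$ be deterministic and locally integrable on $[0,1)$.

Given $Y$, the training path has independent positions. By Wald (2026, Lemma B.1), a position with endpoint $a$ has density

$$
\ell_t(x\mid a)=S(0,t)\,\mathcal N\big(x;te(a),t(1-t)I\big)
+\int_0^t\lambda(u)S(u,t)\,\mathcal N\Big(x;e(a),\tfrac{(t-u)(1-t)}{1-u}I\Big)du, \tag{1}
$$

where $S(u,t)=\exp(-\int_u^t\lambda)$. The exact LOO prediction and its mean are therefore

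$$
q_{i,t}(a\mid x_{-i})\propto\sum_{y:\,y_i=a}p(y)\prod_{j\ne i}\ell_t(x_j\mid y_j),\qquad
m_{i,t}(x_{-i})=\sum_a q_{i,t}(a\mid x_{-i})\,e(a). \tag{2}
$$

We study the sampler

$$
dX_{i,t}=\frac{m_{i,t}(X_{-i,t})-X_{i,t}}{1-t}\,dt+dW_{i,t}
+\big(e(A_{i,t})-X_{i,t-}\big)\,dN_{i,t},\qquad X_0=0. \tag{3}
$$

The $N_i$ are independent Poisson processes of rate $\lambda(t)$, and each destination $A_{i,t}$ is drawn from $q_{i,t}(\cdot\mid X_{-i,t-})$. This is RJD-LOO, and the case $\lambda=0$ is PD-LOO. Since $m_{i,t}$ is bounded and measurable, the equation between resets has a unique strong solution (Veretennikov, 1981). The null set on which (1) is infinite does not affect it.

The output at time $t$ is the nearest-embedding decoding

$$
\widehat Y_{i,t}=\arg\max_a\langle X_{i,t},e(a)\rangle,
$$

with ties broken in a fixed order. Let $\nu_t$ be the law of $\widehat Y_t$. The sampler *settles at* $y$ if $\widehat Y_t=y$ for all $t$ sufficiently close to one.

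### 2.2 The preference graph

For $y$ in the support of $p$ and $a\ne y_i$, define the clean conditional mean and the *slope*

$$
m_i(y)=\mathbb E[e(Y_i)\mid Y_{-i}=y_{-i}],\qquad
v^y_{i,a}=\langle m_i(y),e(y_i)-e(a)\rangle .
$$

Draw an arrow $y\to y^{i\leftarrow a}$ when $v^y_{i,a}<0$, that is, when $m_i(y)$ is closer to $e(a)$ than to $e(y_i)$. A *sink* is a string in the support with no outgoing arrow.

We call $(p,e)$ *acyclic* if no slope is zero, every arrow ends in the support, and there is no directed cycle. In that case put $v_*=\min|v^y_{i,a}|>0$.

For a regular simplex,

$$
v^y_{i,a}=\delta\,\big[p(y_i\mid y_{-i})-p(a\mid y_{-i})\big]. \tag{4}
$$

Arrows then point to more probable neighbors. Every tie-free law gives an acyclic pair, and the sinks are the local modes.

## 3 Generation without resets

### 3.1 Convergence to local modes

**Theorem 3.1 (Output of PD-LOO).** *Let $\lambda=0$ and let $(p,e)$ be acyclic. Assume that $p$ has full support or that $|\mathcal V|=2$. Then the sampler almost surely settles at a sink $Y^*$, and $X_{i,t}\to m_i(Y^*)$ for every $i$. Every sink has positive probability.*

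*In particular, if $e$ is a regular simplex and such a law $p$ is tie-free, the possible outputs are exactly the local modes of $p$.*

Appendix C.1 contains the proof. For a simplex, PD-LOO thus has the same terminal states as the iterated conditional modes algorithm of Besag (1986). Its total variation error is at least the data mass outside the local modes, even with exact predictions. The continuous state converges to a conditional mean, which need not be a token embedding.

Since sinks lie in the support, the binary case also shows that the limiting output is never an invalid string. For sufficiently redundant data, the whole output law can be correct.

**Corollary 3.2 (Linear codes).** *Let $\lambda=0$ and let $p$ be uniform on a binary linear code of minimum distance at least two. Then $Y^*\sim p$.*

This covers both the even-parity law and the two-token law in the counterexample of Wald (2026). The proof is in Appendix C.2.

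### 3.2 The role of the embedding

For a general embedding, the token nearest to the conditional mean need not be the most probable one. The preferences of different positions can then conflict, although they come from one joint law.

**Theorem 3.3 (Only the simplex guarantees an output).** *Let $\lambda=0$ and $L\ge2$. The sampler settles almost surely for Lebesgue-almost every $p$ if and only if $e$ is a regular simplex. For any other $e$, there is a nonempty open set of full-support laws for which the sampler settles with probability zero.*

The proof in Appendix C.3 constructs these laws explicitly. A regular simplex requires $d\ge|\mathcal V|-1$. The second case therefore applies to every equal-norm embedding of 30,522 tokens in dimension 768, the LM1B configuration of Wald (2026). It does not imply that LM1B is one of the bad laws. For a fixed full-support tie-free law, all embeddings sufficiently close to a given simplex remain acyclic.

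## 4 Generation with repeated resets

In this section, $p$ has full support and the limit

$$
\rho=\lim_{t\uparrow1}(1-t)\lambda(t)\in[0,\infty]
$$

exists. All reset schedules in Wald (2026) have $\rho=1$, under both bridge clocks used there. Near $t=1$, a reset acts as a Gibbs update of the decoded string. These updates preserve $p$, while the drift between them moves probability along the arrows.

### 4.1 The threshold for exact sampling

Define the limiting bias $\beta$ and two parameters by

$$
\beta=\limsup_{t\uparrow1}\operatorname{TV}(\nu_t,p),\qquad
\Delta=\max_{y,i,a}\frac{|v^y_{i,a}|}{\delta(y_i,a)},\qquad
\theta=\frac{\Delta}{1+\Delta}.
$$

For a simplex, (4) shows that $\Delta$ is the largest difference between two conditional token probabilities in the same context. In that case $\theta<1/2$.

Let $\mathcal Q$ generate the Glauber dynamics that resamples each position from $p(\cdot\mid y_{-i})$ at rate one. Its mixing enters through

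$$
M=\int_0^\infty\max_{y,y'}\operatorname{TV}\big(e^{u\mathcal Q}(y,\cdot),e^{u\mathcal Q}(y',\cdot)\big)\,du<\infty .
$$

**Theorem 4.1 (Reset threshold).**

*(a) For every embedding and every $0<\rho\le\infty$, with the convention $\theta^\infty=0$,*

$$
\beta\le(L+ML^2)\,\theta^{\rho}.
$$

*(b) If $(p,e)$ is acyclic and $0\le\rho<\infty$, then*

$$
\beta\ge\tfrac13\,\min_y p(y)\;e^{-2Lh_1\rho},\qquad h_1=1+\log(1+16r^2/v_*).
$$

*Hence, for an acyclic pair, $\nu_t\to p$ if and only if $\rho=\infty$.*

Appendices D.1 and D.2 prove the two parts. Part (a) gives a guarantee for raw LOO drift that needs no likelihood completion. For a simplex, $\rho=\log_2((L+ML^2)/\varepsilon)$ suffices for bias at most $\varepsilon$.

**Example 4.2 (Independent positions).** Let $e$ be a regular simplex and $0<\rho<\infty$. Suppose the positions are independent with common law $q$, which has a unique most probable token $a^*$. For $a\ne a^*$, put $\Delta_a=q(a^*)-q(a)$. Appendix D.3 shows that

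$$
\lim_{t\uparrow1}\mathbb P(\widehat Y_{i,t}=a)=q(a)\left[1-\Big(\frac{\Delta_a}{1+\Delta_a}\Big)^{\rho}\right]. \tag{5}
$$

The missing mass goes to $a^*$. Thus the base $\theta$ in Theorem 4.1(a) cannot be improved in general.

### 4.2 The temperature of the standard schedule

Near the uniform law, the value $\rho=1$ is critical. For $\rho>1$, Theorem 4.1(a) makes the bias negligible compared with $\Delta$. For $\rho<1$, Example 4.2 has bias much larger than $\Delta$. At the critical value and for binary tokens, the leading term is the same transformation for every dependence structure.

**Theorem 4.3 (Temperature one half).** *Let $|\mathcal V|=2$ and $\rho=1$, and set $p^{(2)}(y)=p(y)^2/\sum_{y'}p(y')^2$. There is a constant $C_L$, depending only on $L$, such that*

$$
\limsup_{t\uparrow1}\operatorname{TV}\big(\nu_t,p^{(2)}\big)\le C_L\Delta^2 .
$$

*In contrast, $\operatorname{TV}(p,p^{(2)})\ge\Delta/C_L$ whenever $\Delta\le1/C_L$.*

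The proof is in Appendix D.4. If $p\propto e^{\varepsilon F}$ for a fixed function $F$, the limiting output is within $O(\varepsilon^2)$ of the law proportional to $e^{2\varepsilon F}$.

The factor two arises as follows. The most recent reset tokens reproduce each correlation of the data once. In a correlation among $k$ positions, the drift at each position adds a further fraction $1/k$, because the context it has integrated is gradually refreshed. These $k$ contributions sum to one.

## 5 Comparison with reported experiments

We ran no new experiments. Our results suggest that PD-LOO concentrates most strongly on likely strings, that RJD-LOO does so partially, and that the completed sampler RJD-BC-D does not. The Text8 results of Wald (2026, Table 2) follow this order.

| Sampler | Word validity | Effective number of valid words |
|---|---|---|
| PD-LOO | 85.49% | 1944 |
| RJD-LOO | 75.60% | 2411 |
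| RJD-BC-D | 60.16% | 2843 |

In the same study, PD-LOO has the lowest LM1B perplexity, with token entropy below that of real text. It is also the only method with raw uniqueness below 100% on ZINC250k.

These observations are consistent with our results but do not test them, since they involve learned predictors, learned embeddings and finite grids. Our results also do not account for the low molecular validity of PD-LOO. They do show that raw drift can sharpen the output even when there is no prediction error to repair. A tempered version of the completed sampler is therefore a natural control.

## 6 Conclusion

With a simplex embedding and exact predictions, raw LOO drift searches for local modes of the data. Resets turn this search into approximate sampling, and $\lim(1-t)\lambda(t)$ controls the remaining bias. With other embeddings, the search can continue forever.

**Limitations and future work.** All results concern continuous time, fixed $L$, and the limit $t\uparrow1$. We give no useful bound on the settling time. Theorem 3.1 identifies the possible outputs but not their weights. It leaves open both tied neighbors and incomplete support on more than two tokens. With resets and finite $\rho$, we control all limit points of $\nu_t$ without proving in general that there is only one. Theorem 4.3 is perturbative, and its constant depends on $L$.

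## A Extended related work

**LOO posteriors.** Gourevitch et al. (2026) and Casado Noguerales et al. (2026) identify the LOO posterior as a training target in discrete diffusion and convert it into the full posterior. The latter also evaluate models with this conversion omitted, finding large losses on text and task-dependent effects on logic puzzles. Wald (2026) introduces the process (3) and suggests recovery from earlier mistakes as a reason for its performance. To our knowledge, its output law has not been analyzed.

**Noisy learning in games.** The change of variables in Appendix B.1 is the one used in stochastic localization (Eldan, 2013; Montanari, 2023). It makes PD-LOO resemble exponential-weights learning, with positions as players and tokens as actions. The term *preference graph* comes from that literature (see Abbadi et al., 2026).

Under Brownian payoff noise, strict equilibria are locally attracting (Mertikopoulos & Moustakas, 2010), and only pure equilibria can be limits (Cauvin et al., 2025). Claim 1 in Appendix C.3 is an analogue of the latter result. In discrete time, global convergence is known for potential games with vanishing steps (Héliou et al., 2017) and for strong coordination games with constant steps (d'Andrea et al., 2024). These results do not imply Theorem 3.1. Our rescaled noise does not vanish, and our drift is a ratio of multilinear functions whose denominator can degenerate when the support is incomplete.

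**Proof techniques.** Following an improvement path with uniformly positive probability is a classical way to prove absorption (Young, 1993). Volume preservation in score space is well known for learning dynamics (Mertikopoulos et al., 2018; Flokas et al., 2020). Lemma B.2 combines it with a comparison of entropy and moments in the manner of Nash (1958).

## B Rescaled dynamics and two estimates

### B.1 Changes of time

Put $\tau=t/(1-t)$ and $s=-\log(1-t)$, so that $1+\tau=e^s$. We index processes by whichever clock is in use. The rescaled state $Z=X/(1-t)$ has the same decoding as $X$. Between resets, Itô's formula gives

$$
dZ_{i,\tau}=m_{i,\tau}\,d\tau+dB_{i,\tau}. \tag{6}
$$

Here $m_{i,\tau}$ is the mean in (2) evaluated along the path, and $B_\tau=\int_0^t(1-u)^{-1}dW_u$ is a standard Brownian motion independent of the Poisson clocks.

In the clock $s$, resets have rate $\rho(s)=(1-t)\lambda(t)$. Let $R_{i,s}$ be the last reset token, $\alpha_{i,s}$ the time since that reset, and $U_{i,s}=e^{-\alpha_{i,s}}$. Before the first reset, take $\alpha_{i,s}=s$ and let $R_{i,s}$ be an arbitrary initial token. Integrating (6) from the last reset gives

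$$
X_{i,s}=U_{i,s}\,e(R_{i,s})+\int_0^{\alpha_{i,s}}e^{-u}m_{i,s-u}\,du+\xi_{i,s},
\qquad \mathbb E\|\xi_{i,s}\|^2=O(e^{-s}). \tag{7}
$$

The remainder is $e^{-s}$ times an increment of $B$, with the extra term $-e^{-s}e(R_{i,s})$ before the first reset. The variables $U_{i,s}$ are independent across positions. If $\rho(s)\to\rho$, then for $0<u<1$ and large $s$,

$$
\mathbb P(U_{i,s}\le u)=\exp\Big(-\int_{s+\log u}^s\rho(s')\,ds'\Big)\longrightarrow u^\rho . \tag{8}
$$

### B.2 Predictions away from decoding boundaries

For $a\ne y_i$, define the *gaps* and their minimum by

$$
g^y_{i,a}(z)=\langle z_i,e(y_i)-e(a)\rangle,\qquad g^y=\min_{i,a}g^y_{i,a}.
$$

For $K\in\mathbb R$, let $C_y(K)=\{g^y\ge K\}$. Thus $C_y(0)$ is the closed decoding cell of $y$. For $K>0$, the set of near ties is

$$
\mathcal T(K)=\{z:\ |\langle z_i,e(a)-e(b)\rangle|\le K\text{ for some }i\text{ and }a\ne b\}.
$$

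**Lemma B.1.** *For any $\lambda$, the prediction $q_{i,t}(\cdot\mid x_{-i})$ is a convex combination of the laws $p(\cdot\mid y'_{-i})$. Suppose $p(y)>0$ and $g^y_{j,a}(x/(1-t))\ge K\ge0$ for all $j\ne i$ and $a\ne y_j$. Then*

$$
\operatorname{TV}\big(q_{i,t}(\cdot\mid x_{-i}),\,p(\cdot\mid y_{-i})\big)\le e^{-K}/p(y).
$$

*In particular, on $C_y(K)$ the drift of $g^y_{i,a}(Z)$ under (6) is within $4r^2e^{-K}/p(y)$ of $v^y_{i,a}$.*

*Proof.* By (2), the convex weights are proportional to $p(y'_{-i})\prod_{j\ne i}\ell_t(x_j\mid y'_j)$. Every Gaussian in (1) has mean $c\,e(a)$ and variance $\sigma^2$ with $c/\sigma^2\ge1/(1-t)$. Since the embeddings have equal norms, for $a\ne y_j$,

$$
\frac{\mathcal N(x_j;c\,e(a),\sigma^2I)}{\mathcal N(x_j;c\,e(y_j),\sigma^2I)}
=\exp\Big(-\frac c{\sigma^2}\langle x_j,e(y_j)-e(a)\rangle\Big)\le e^{-K}.
$$

The mixture weights in (1) do not depend on the token, so $\ell_t(x_j\mid a)\le e^{-K}\ell_t(x_j\mid y_j)$. Contexts other than $y_{-i}$ therefore have total weight at most $e^{-K}/p(y)$. The last assertion follows from $\|e(a)\|=r$. ∎

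### B.3 Time spent near decoding boundaries

A general drift could hold the process on a decoding boundary, where Lemma B.1 gives no information. A LOO drift cannot, because it has zero divergence.

**Lemma B.2.** *Let $dZ=b(\tau,Z)\,d\tau+dB$ in $\mathbb R^{dL}$, with $Z_0=z$. Assume that $b$ is Borel, $\|b_i\|\le r$, and $b_i$ does not depend on the $i$th block of the state. For $T\ge2$ and every bounded $C^1$ vector field $F$ with bounded derivatives,*

$$
\int_1^T|\mathbb E\operatorname{div}F(Z_\tau)|\,d\tau\le C\|F\|_\infty\sqrt{T\log T}. \tag{9}
$$

*Moreover, for $K\ge1$,*

$$
\int_0^T\mathbb P\big(Z_\tau\in\mathcal T(K)\big)\,d\tau\le CK\sqrt{T\log T}. \tag{10}
$$

*The constant $C$ depends only on $e$, $d$ and $L$.*

*Proof.* First let $b$ be smooth with bounded derivatives. Write $f_\tau$ for the density of $Z_\tau$, and put

$$
H_\tau=-\int f_\tau\log f_\tau,\qquad \mathcal I_\tau=\int\frac{\|\nabla f_\tau\|^2}{f_\tau}.
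$$

On $[1,T]$, the density has two-sided Gaussian bounds and its first two derivatives have Gaussian upper bounds (Friedman, 1964; Aronson, 1967). We may therefore integrate by parts in the forward equation. Since $\operatorname{div}b=0$,

$$
H_\tau'=\tfrac12\mathcal I_\tau+\int f_\tau\operatorname{div}b=\tfrac12\mathcal I_\tau .
$$

Girsanov's theorem gives $\operatorname{KL}(f_1\Vert\mathcal N(z,I))\le Lr^2/2$, and hence $H_1\ge-Lr^2/2$. Also $\mathbb E\|Z_T-z\|^2\le2Lr^2T^2+2dLT$. Gaussians maximize entropy at a given second moment, so $H_T\le C\log T$. It follows that $\int_1^T\mathcal I_\tau\,d\tau\le C\log T$. Finally,

$$
|\mathbb E\operatorname{div}F(Z_\tau)|=\Big|\int\langle F,\nabla f_\tau\rangle\Big|\le\|F\|_\infty\sqrt{\mathcal I_\tau},
$$

and Cauchy–Schwarz in $\tau$ proves (9).

For Borel $b$, mollify in time and space. The resulting drifts $b^k$ satisfy the same hypotheses and converge to $b$ almost everywhere. The relative entropy of the original path law with respect to the mollified one is

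$$
\tfrac12\,\mathbb E\int_0^T\|b-b^k\|^2(\tau,Z_\tau)\,d\tau.
$$

This tends to zero because $Z_\tau$ has a density. Thus (9) passes to the limit.

For (10), let $w$ equal $e(a)-e(b)$ in block $i$ and zero elsewhere. The field $F(z)=w\arctan(\langle w,z\rangle/K)$ has nonnegative divergence, which is at least $\|w\|^2/(2K)$ where $|\langle w,z\rangle|\le K$. Apply (9) and sum over $i,a,b$. ∎

## C Proofs without resets

When $\lambda=0$, the likelihood $\ell_t(x_j\mid a)$ is proportional, as a function of $a$, to $\exp\langle z_j,e(a)\rangle$. Hence (6) is a time-homogeneous diffusion with a bounded smooth drift $b(z)$. Write $\mathbb P_z$ for its law started from $z$.

### C.1 Proof of Theorem 3.1

Choose $K>0$ large enough for two properties to hold.

1. For every $y$ in the support, each gap has drift within $v_*/2$ of its slope on $C_y(K)$. This is possible by Lemma B.1.
2. With probability at least $1/2$, we have $|\langle B_{i,\tau},e(a)-e(b)\rangle|<K+v_*\tau/2$ for all $\tau,i,a,b$. This is possible because $B_\tau/\tau\to0$ almost surely.

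Let $\mathcal E$ be the event that $Z$ eventually stays in $C_y(K)$ for some sink $y$. For $D\ge0$, put $\mathcal G(D)=\bigcup_{p(y)>0}C_y(-D)$.

**Claim 1.** *For every $D\ge0$, there is $c_D>0$ such that $\mathbb P_z(Z_1\in C_y(2K))\ge c_D$ for all $y$ and all $z\in C_y(-D)$.*

*Proof of Claim 1.* Let $u$ have blocks

$$
u_j=\frac{D+2K+2r}{\min_{a\ne b}\delta(a,b)}\;e(y_j).
$$

Adding $u$ increases every gap of $y$ by at least $D+2K+2r$. Gaps are $2r$-Lipschitz, so the unit ball around $z+u$ lies in $C_y(2K)$. Girsanov's theorem and Cauchy–Schwarz give

$$
\mathbb P_z(\|Z_1-z-u\|\le1)\ge e^{-Lr^2}\,\mathbb P(\|B_1-u\|\le1)^2 .
$$

The right side is positive and does not depend on $z$ or $y$.

**Claim 2.** *There is $D_0$ with the following property. Start from $z\in C_y(2K)$, where $p(y)>0$. If $y$ is a sink, then $Z$ stays in $C_y(K)$ forever with probability at least $1/2$. Otherwise, with probability at least $1/2$, it reaches $C_{y'}(-D_0)$ for some arrow $y\to y'$.*

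*Proof of Claim 2.* Work on the event in property 2, and stop when some gap first equals $K$. Up to and including that time, each gap with positive slope is strictly larger than

$$
2K+v_*\tau/2-(K+v_*\tau/2)=K.
$$

If $y$ is a sink, the stopping time is therefore infinite.

Otherwise some gap has drift at most $-v_*/2$ before the stopping time, which is consequently finite almost surely. At the stopping point $\bar z\in C_y(K)$, we have $g^y_{i,a}(\bar z)=K$ for a pair with $v^y_{i,a}<0$.

Obtain $z'$ from $\bar z$ by adding $(K+1)m_i(y)/v_*$ to block $i$. Then $g^y_{i,a}(z')<0$, while all gaps with positive slope remain positive. Any maximizer $a'$ of $\langle z'_i,e(\cdot)\rangle$ thus satisfies $a'\ne y_i$ and $v^y_{i,a'}<0$. For $y'=y^{i\leftarrow a'}$, we obtain $y\to y'$ and $z'\in C_{y'}(0)$. Hence $\bar z\in C_{y'}(-D_0)$ with $D_0=2r^2(K+1)/v_*$.

**Claim 3.** *There are $D\ge0$ and deterministic times $\tau_k\uparrow\infty$ such that, almost surely, $Z_{\tau_k}\in\mathcal G(D)$ for all large $k$.*

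*Proof of Claim 3.* With full support, $\mathcal G(0)$ is the whole space. Now let $\mathcal V=\{+,-\}$ and $w=e(+)-e(-)$. Define probability vectors $\pi_j(a)\propto\exp\langle z_j,e(a)\rangle$ and the function

$$
\Psi(z)=-\log\sum_yp(y)\prod_j\pi_j(y_j)\ge0 .
$$

The posterior on strings is proportional to $p(y)\prod_j\pi_j(y_j)$. Its $i$th marginal satisfies $p_i(a)\propto\pi_i(a)q_i(a)$, where $q_i$ is the LOO prediction. Direct computation gives

$$
\nabla_i\Psi=-\big(p_i(+)-\pi_i(+)\big)w,\qquad
\langle b_i,w\rangle=\delta\,\big(q_i(+)-q_i(-)\big),
$$

and

$$
p_i(+)-\pi_i(+)=\frac{\pi_i(+)\pi_i(-)}{\pi_i(+)q_i(+)+\pi_i(-)q_i(-)}\,\big(q_i(+)-q_i(-)\big).
$$

The fraction lies in $[0,1]$, because its denominator is at least $\min_a\pi_i(a)$. Therefore

$$
-\langle b,\nabla\Psi\rangle\ge\delta\sum_i\big(p_i(+)-\pi_i(+)\big)^2. \tag{11}
$$

Take $D=(L+1)\log2$ and $z\notin\mathcal G(D)$. Let $y$ be a string of maximal posterior probability. It lies in the support, and $p_i(y_i)\ge2^{-L}$ for every $i$. Since $z\notin C_y(-D)$, some position has $\pi_i(y_i)\le2^{-L-1}$. The right side of (11) is thus at least $\delta\,4^{-L-1}$ outside $\mathcal G(D)$.

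The field $\nabla\Psi$ is bounded and has bounded derivatives. Itô's formula, the inequality $\Psi\ge0$, and (9) give

$$
\delta\,4^{-L-1}\int_1^T\mathbb P\big(Z_\tau\notin\mathcal G(D)\big)\,d\tau
\le\mathbb E\Psi(Z_1)+\frac12\int_1^T\mathbb E\operatorname{div}\nabla\Psi(Z_\tau)\,d\tau=o(T).
$$

Choose $\tau_k\uparrow\infty$ with $\mathbb P(Z_{\tau_k}\notin\mathcal G(D))\le2^{-k}$ and apply Borel–Cantelli. This proves Claim 3.

We now combine the claims. A directed path has fewer than $|\mathcal V|^L$ arrows. Alternating Claims 1 and 2 with the strong Markov property yields

$$
\inf_{z\in\mathcal G(D)}\mathbb P_z(\mathcal E)\ge c_D\,(c_{D_0}/2)^{|\mathcal V|^L}>0 .
$$

The event $\mathcal E$ is invariant under time shifts. By the Markov property and Lévy's zero–one law, $\mathbb P_{Z_{\tau_k}}(\mathcal E)\to\mathbf 1_{\mathcal E}$ almost surely. Claim 3 excludes the limit zero, so $\mathbb P(\mathcal E)=1$. Every cell $C_y(0)$ contains the starting point $0$. Claims 1 and 2 therefore give each sink positive probability.

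On $\mathcal E$, all gaps of $Y^*$ eventually have drift at least $v_*/2$, so they tend to infinity. Lemma B.1 gives $b_i(Z_\tau)\to m_i(Y^*)$. By (6), $X_{i,t}=Z_{i,\tau}/(1+\tau)$ has the same limit. ∎

### C.2 Proof of Corollary 3.2

No two codewords are neighbors, so $p$ is tie-free and $Y^*$ is a codeword. The reflection across the hyperplane orthogonal to $e(0)-e(1)$ exchanges the two embeddings. For a codeword $c$, apply this reflection in every block with $c_i=1$. Since $p(y+c)=p(y)$, this map preserves equation (6) in law and fixes its starting point. Thus $Y^*+c$ has the same law as $Y^*$ for every codeword $c$, which forces that law to be uniform on the code. ∎

### C.3 Proof of Theorem 3.3

Almost every law has full support and is tie-free, so Theorem 3.1 handles the simplex. The converse follows from two claims.

**Claim 1.** *If $y$ has an outgoing arrow, the sampler settles at $y$ with probability zero.*

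*Proof of Claim 1.* Let $v=v^y_{i,a}<0$. Choose $K\ge1$ such that the corresponding gap has drift at most $v/2$ on $C_y(K)$. Let $O_T$ be the time spent in $\mathcal T(K)$ before $T$. By (10), $O_T/T\to0$ almost surely along a deterministic sequence of times.

Note that $C_y(0)\setminus\mathcal T(K)\subset C_y(K)$. On the event of settling at $y$, we therefore have, for large $T$,

$$
0\le g^y_{i,a}(Z_T)\le O(1)+vT/2+C\,O_T+2r\|B_T\|.
$$

Dividing by $T$ gives a contradiction along that sequence.

**Claim 2.** *If $e$ is not a regular simplex, there is a nonempty open set of full-support laws for which every string has an outgoing arrow.*

*Proof of Claim 2.* Take a minimum spanning tree on $\mathcal V$ with edge weights $\delta(\cdot,\cdot)$. Let $\{a,b\}$ be an edge of the tree and $c$ any other token. Minimality implies $\max(\delta(a,c),\delta(b,c))\ge\delta(a,b)$, and hence $\delta(a,c)+\delta(b,c)>\delta(a,b)$. For the midpoint $\bar e=(e(a)+e(b))/2$, this says

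$$
\langle\bar e,e(a)\rangle>\langle\bar e,e(c)\rangle\qquad\text{for all }c\notin\{a,b\}. \tag{12}
$$

Suppose that every tree edge $\{a,b\}$ satisfied $\delta(a,c)=\delta(b,c)$ for all other $c$. The transpositions along tree edges would then preserve $\delta$. They generate all permutations, so $e$ would be a regular simplex. We can therefore fix a tree edge $\{a,b\}$ and a third token $c$ such that, after possibly exchanging $a$ and $b$,

$$
\omega:=\langle e(c),w\rangle>0,\qquad w=e(a)-e(b).
$$

Write $\delta=\delta(a,b)$, so that $\langle e(a),w\rangle=-\langle e(b),w\rangle=\delta$.

For $L=2$ and small $\varepsilon>0$, let $p$ be proportional to the weights

$$
P_{aa}=1,\quad P_{ab}=1+\varepsilon,\quad P_{bb}=1+2\varepsilon,\quad P_{ba}=1+3\varepsilon,\quad P_{ca}=4\delta\varepsilon/\omega .
$$

Give weight $\varepsilon^2$ to all remaining pairs with exactly one token in $\{a,b\}$, and weight $\varepsilon^3$ to pairs with none. Up to a positive normalizing factor and an error $O(\varepsilon^2)$, the quantity $\langle m_i(y),w\rangle$ takes the following values.

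| Position $i$ | Context | Value | Arrow |
|---|---|---|---|
| 2 | $y_1=a$ | $\delta(P_{aa}-P_{ab})=-\delta\varepsilon$ | $aa\to ab$ |
| 1 | $y_2=b$ | $\delta(P_{ab}-P_{bb})=-\delta\varepsilon$ | $ab\to bb$ |
| 2 | $y_1=b$ | $\delta(P_{ba}-P_{bb})=\delta\varepsilon$ | $bb\to ba$ |
| 1 | $y_2=a$ | $\delta(P_{aa}-P_{ba})+\omega P_{ca}=\delta\varepsilon$ | $ba\to aa$ |

Thus the four strings in $\{a,b\}^2$ form a cycle for small $\varepsilon$.

As $\varepsilon\to0$, every conditional mean tends to $\bar e$, except that the mean at position 2 given $y_1=c$ tends to $e(a)$. In both cases the limit is strictly closer to $e(a)$ than to the embedding of any token outside $\{a,b\}$, by (12) and injectivity. For small $\varepsilon$, every string containing such a token therefore has an arrow replacing it by $a$.

For $L>2$, append independent uniform positions. The arrows just found are defined by finitely many strict inequalities, so they persist in a neighborhood of $p$. ∎

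## D Proofs with resets

We use the clock $s$ unless stated otherwise. All $o(1)$ terms refer to $s\to\infty$ with $p$, $e$ and $\lambda$ fixed. We abbreviate the prediction along the path by $q_{i,s}$.

### D.1 Proof of Theorem 4.1(a)

By the first assertion of Lemma B.1, $|\langle m_{i,s},e(a)-e(b)\rangle|\le\Delta\,\delta(a,b)$ at all times. For $a\ne R_{i,s}$, equation (7) then gives

$$
\langle X_{i,s},e(R_{i,s})-e(a)\rangle\ge\delta(R_{i,s},a)\,(1+\Delta)(U_{i,s}-\theta)-2r\|\xi_{i,s}\|. \tag{13}
$$

Let $E_s=\{e^sX_s\in C_{R_s}(s)\}$. For any $\theta'\in(\theta,1)$, (13) shows that $E_s$ holds whenever all $U_{i,s}$ exceed $\theta'$, apart from an event of probability $o(1)$. Using (8) and letting $\theta'\downarrow\theta$ gives

$$
\limsup_s\mathbb P(E_s^c)\le L\theta^\rho. \tag{14}
$$

On $E_s$, we have $\widehat Y_s=R_s$. Lemma B.1 also gives $\operatorname{TV}(q_{i,s},p(\cdot\mid R_{-i,s}))\le e^{-s}/\min_y p(y)$ there.

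Let $\eta_s$ be the law of $R_s$. Compensating the resets yields, for almost every $s$,

$$
\eta_s'=\rho(s)\,(\eta_s\mathcal Q+\epsilon_s),\qquad
\epsilon_s(y)=\sum_{i}\mathbb E\Big[\big(q_{i,s}(y_i)-p(y_i\mid y_{-i})\big)\mathbf 1\{R_{-i,s}=y_{-i}\}\Big].
$$

The signed measure $\epsilon_s$ has total mass zero. Put $\Lambda(s)=\int_0^s\rho(u)\,du$, which tends to infinity. Since $p\mathcal Q=0$, variation of constants gives

$$
\eta_s-p=(\eta_0-p)e^{\Lambda(s)\mathcal Q}+\int_0^s\epsilon_u\,e^{(\Lambda(s)-\Lambda(u))\mathcal Q}\,d\Lambda(u).
$$

On measures of mass zero, $e^{u\mathcal Q}$ contracts the $\ell^1$ norm by the integrand in the definition of $M$. Hence

$$
\limsup_s\operatorname{TV}(\eta_s,p)\le M\limsup_s\sum_i\mathbb E\operatorname{TV}\big(q_{i,s},p(\cdot\mid R_{-i,s})\big). \tag{15}
$$

By (14), the right side is at most $ML^2\theta^\rho$. Adding $\operatorname{TV}(\nu_s,\eta_s)\le\mathbb P(E_s^c)$ proves the bound. ∎

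### D.2 Proof of Theorem 4.1(b)

A finite acyclic graph has a vertex $y$ with no incoming arrow. The slopes from two neighbors toward each other are opposite, so every slope at $y$ is at most $-v_*$. We show that the drift removes probability from $y$, and that resets cannot restore it if $\nu_s$ stays too close to $p$.

Choose $K>0$ such that all gaps of $y$ have drift at most $-v_*/2$ on $C_y(K)$. Let $h$ be uniform on $[h_1-1,h_1]$ and independent of the process. The $N$ resets in the window $(s,s+h]$ split it into $N+1$ intervals. The second moment of $N$ is bounded as $s\to\infty$. Write

$$
\mathbf 1\{\widehat Y_{s+h}=y\}-\mathbf 1\{\widehat Y_s=y\}=\Sigma_{\rm jump}+\Sigma_{\rm drift}, \tag{16}
$$

where the two sums collect the changes of the indicator at resets and across intervals, respectively. The final state of an interval is understood as a left limit. Put $K_s=e^{s/4}$ and $n=Lh_1\rho$.

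**Claim 1.** *We have $\int_s^{s+h_1}\mathbb P(e^uX_u\in\mathcal T(K_s))\,du\to0$. With probability $1-o(1)$, no interval ends with $Z\in\mathcal T(K_s)$.*

*Proof of Claim 1.* Apply (10) with $T=e^{s+h_1}$, conditionally at time $s$ and after each reset in $(s,s+h_1]$. The expected number of applications is bounded, and $du\le e^{-s}d\tau$. The integral is therefore $O(e^{-s}K_s\sqrt{se^s})=o(1)$.

Resets have bounded intensity for large $s$, and $h$ has a bounded density. The expected number of intervals ending in $\mathcal T(K_s)$ is thus at most a constant times the same integral.

**Claim 2.** $\limsup_s\mathbb E\Sigma_{\rm jump}\le n\beta$.

*Proof of Claim 2.* Compensation gives

$$
\mathbb E\Sigma_{\rm jump}=\mathbb E\int_s^{s+h}\rho(u)\sum_i\Big[q_{i,u}(y_i)\mathbf 1\{\widehat Y_{-i,u}=y_{-i}\}-\mathbf 1\{\widehat Y_u=y\}\Big]du .
$$

By Claim 1 and Lemma B.1, replacing $q_{i,u}(y_i)$ with $p(y_i\mid y_{-i})$ changes this by $o(1)$. Each bracket then becomes a function of $\widehat Y_u$ with oscillation one and with mean zero under $p$. Its expectation is at most $\operatorname{TV}(\nu_u,p)$.

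**Claim 3.** $\limsup_s\mathbb E\Sigma_{\rm drift}\le-e^{-n}(p(y)-\beta)$.

*Proof of Claim 3.* With $\tau'\le\tau''$ ranging over the window in the clock $\tau$, define

$$
\Xi=\sup_{\tau'\le\tau''}\big[\,2r\|B_{\tau''}-B_{\tau'}\|-v_*(\tau''-\tau')/4\,\big].
$$

Gaussian tail bounds and a union bound over pairs of unit intervals show that, with probability $1-o(1)$, all these increments satisfy $\|B_{\tau''}-B_{\tau'}\|\le s\sqrt{1+\tau''-\tau'}$. In that case $\Xi=O(s^2)$.

Let $\Omega_s$ be the event that $K+\Xi\le K_s$, that $\|X_{i,s}\|\le2r$ for every $i$, and that no interval ends in $\mathcal T(K_s)$. By (7) and Claim 1, $\mathbb P(\Omega_s)\to1$. We work on this event.

Suppose $g^y(Z)\le K$ at some time in an interval. We show that $g^y(Z)\le K+\Xi$ at its end. If the final value exceeds $K$, consider the last time at which $g^y(Z)=K$. One gap equals $K$ at that time and has drift at most $-v_*/2$ afterwards, which gives the bound. The final state lies outside $\mathcal T(K_s)$, so it cannot decode to $y$. In particular, no interval contributes $+1$ to $\Sigma_{\rm drift}$.

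Next suppose $N=0$. If $g^y(Z)\le K$ at some time in the window, we have just shown that $\widehat Y_{s+h}\ne y$. Otherwise every gap has drift at most $-v_*/2$ throughout. Each gap starts at most at $4r^2e^s$, and the window has $\tau$-length

$$
e^s(e^h-1)\ge16r^2e^s/v_* .
$$

Each gap therefore ends at most at $\Xi$. Since the final state is outside $\mathcal T(K_s)$, we again obtain $\widehat Y_{s+h}\ne y$.

Thus $\Sigma_{\rm drift}\le-\mathbf 1\{N=0,\ \widehat Y_s=y\}$ on $\Omega_s$. The complement contributes $o(1)$ in expectation, by Cauchy–Schwarz and $|\Sigma_{\rm drift}|\le N+1$. Finally, $N$ is independent of $\widehat Y_s$, and $\liminf_s\mathbb P(N=0)\ge e^{-n}$. This proves Claim 3.

The expectation of the left side of (16) is at least $-2\beta-o(1)$. Claims 2 and 3 give

$$
-2\beta\le n\beta-e^{-n}(p(y)-\beta).
$$

Hence $p(y)e^{-n}\le(3+n)\beta\le3e^n\beta$, which is the stated bound. ∎

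### D.3 Proof of the formula in Example 4.2

Here the predicted mean is the constant $\sum_aq(a)e(a)$. By (7), up to a remainder tending to zero in probability, the decoder maximizes

$$
U_{i,s}\mathbf 1\{a=R_{i,s}\}+(1-U_{i,s})\,q(a).
$$

In the limit, $R_{i,s}$ has law $q$ and is independent of $U_{i,s}$, whose law is continuous by (8). A token $a\ne a^*$ is the unique maximizer exactly when $R_{i,s}=a$ and $U_{i,s}>\Delta_a/(1+\Delta_a)$. Equation (8) now gives (5). ∎

### D.4 Proof of Theorem 4.3

Identify $\mathcal V$ with $\{-1,1\}$, and put $\mu_i(y)=\mathbb E[Y_i\mid Y_{-i}=y_{-i}]$. Then $\Delta=\max_{i,y}|\mu_i(y)|$. The case $\Delta=0$ follows from Theorem 4.1(a), and the case $\Delta>1/4$ follows by enlarging $C_L$. Assume $0<\Delta\le1/4$. Constants in $O(\cdot)$ depend only on $L$.

For $I\subset\{1,\dots,L\}$, let $\chi_I(y)=\prod_{i\in I}y_i$ and $\hat p(I)=\mathbb E\chi_I(Y)$. Probabilities of neighbors have ratio $1+O(\Delta)$. Hence

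$$
2^Lp=1+\sum_{I\ne\emptyset}\hat p(I)\chi_I,\qquad \hat p(I)=O(\Delta)\quad(I\neq\emptyset).
$$

Expanding the conditional mean and the normalized square gives

$$
\mu_i=\sum_{I\ni i}\hat p(I)\chi_{I\setminus\{i\}}+O(\Delta^2),\qquad
\widehat{p^{(2)}}(I)=2\hat p(I)+O(\Delta^2)\quad(I\ne\emptyset). \tag{17}
$$

For small $\Delta$, the first identity forces $|\hat p(I)|\ge2^{-L}\Delta$ for some nonempty $I$. The second then proves the lower bound on $\operatorname{TV}(p,p^{(2)})$. By Fourier inversion, it remains to show that every nonempty $I$ satisfies

$$
\mathbb E\chi_I(\widehat Y_s)=2\hat p(I)+O(\Delta^2)+o(1). \tag{18}
$$

**Claim 1.** $\mathbb E\chi_I(R_s)=\hat p(I)+O(\Delta^2)+o(1)$.

*Proof of Claim 1.* Each total variation distance on the right of (15) is at most $\Delta$, since both laws have means in $[-\Delta,\Delta]$. It is $o(1)$ on $E_s$, and $\mathbb P(E_s^c)\le L\Delta+o(1)$ by (14). All flip rates of $\mathcal Q$ lie in $[3/8,5/8]$, so $M=O(1)$. The claim follows from (15).

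To compare $\widehat Y_s$ with $R_s$, we couple the resets to fair coins. Let $\bar m_{i,s}=q_{i,s}(1)-q_{i,s}(-1)\in[-\Delta,\Delta]$. Give each reset an independent mark $V$, uniform on $[-1,1]$, and take its destination to be $\operatorname{sgn}(V+\bar m_{i,s-})$. This has the required law.

Let $R^0_{i,s}$ be the sign of the latest mark at position $i$. We include an initial mark at time zero and set $R_{i,0}=R^0_{i,0}$. The processes $R^0_i$ are independent and uniform at each time. For fixed $u\ge0$ and sets $J,J'$, they satisfy

$$
\mathbb E\big[\chi_J(R^0_{s-u})\,\chi_{J'}(R^0_s)\big]\longrightarrow\mathbf 1\{J=J'\}\,e^{-|J|u}. \tag{19}
$$

Call position $j$ *exceptional* at time $s$ if $U_{j,s}\le2\Delta$ or its latest mark lies in $[-\Delta,\Delta]$. This has probability at most $3\Delta+o(1)$. Suppressing the index $s$, define

$$
F_i=\int_0^se^{-u}\mu_i(R^0_{s-u})\,du,\qquad
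G_i=\int_0^se^{-u}\,\mathbf 1\{\text{some }j\ne i\text{ is exceptional at }s-u\}\,du .
$$

Both depend only on the clocks and marks of positions other than $i$. Moreover, $|F_i|\le\Delta$, $0\le G_i\le1$, and $\mathbb EG_i=O(\Delta)+o(1)$. For $\sigma=\pm1$, put

$$
J_i(\sigma)=-2\sigma\,\mathbf 1\{U_i<-\sigma F_i\}.
$$

Then $R_i+J_i(R_i)$ is the sign of $U_iR_i+F_i$ whenever this number is nonzero.

**Claim 2.** $\mathbb P\big(\widehat Y_i\ne R_i+J_i(R_i)\big)=O(\Delta^2)+o(1)$.

*Proof of Claim 2.* If $j$ is not exceptional, then $R_j=R^0_j$ and $U_j-\theta\ge\Delta$. By (13) and Lemma B.1,

$$
\mathbb E\Big[|\bar m_{i,s}-\mu_i(R^0_s)|\,\mathbf 1\{\text{no }j\ne i\text{ is exceptional at }s\}\Big]\longrightarrow0 .
$$

The output $\widehat Y_i$ is the sign of $x_i=\langle X_i,e(1)-e(-1)\rangle/\delta$. Projecting (7) and using dominated convergence gives

$$
|x_i-U_iR_i-F_i|\le\Delta U_i+2\Delta G_i+\zeta_i,\qquad \zeta_i\ge0,\quad\mathbb E\zeta_i\to0 .
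$$

The first term bounds the part of $F_i$ with $u>\alpha_i$. The second bounds the contribution of exceptional times.

We may assume $\zeta_i\le\Delta^2$, at a cost $o(1)$ in probability. If $\widehat Y_i\ne R_i+J_i(R_i)$, then

$$
\big|U_i-|F_i|\big|\le|U_iR_i+F_i|\le\Delta U_i+2\Delta G_i+\Delta^2 .
$$

This first implies $U_i\le5\Delta$, and then $\big|U_i-|F_i|\big|\le6\Delta^2+2\Delta G_i$. The variable $U_i$ is independent of $(F_i,G_i)$. By (8), its distribution function converges uniformly to that of the uniform law on $[0,1]$. The probability in question is therefore at most $12\Delta^2+4\Delta\,\mathbb EG_i+o(1)$, which proves the claim.

**Claim 3.** $\mathbb E\chi_I(\widehat Y_s)-\mathbb E\chi_I(R_s)=\hat p(I)+O(\Delta^2)+o(1)$.

*Proof of Claim 3.* The correction $J_i$ vanishes unless $U_i\le\Delta$. Each of the following events has probability $O(\Delta^2)+o(1)$, by independence:

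- two different positions have $U_i\le\Delta$;
- some position has $U_i\le\Delta$ and some latest mark lies in $[-\Delta,\Delta]$.

Outside these events and the events in Claim 2,

$$
\chi_I(\widehat Y_s)-\chi_I(R_s)=\sum_{i\in I}J_i(R_i^0)\,\chi_{I\setminus\{i\}}(R^0_s).
$$

Both sides are bounded, so the excluded events contribute $O(\Delta^2)+o(1)$ to expectations.

Condition on the clocks and marks of all positions other than $i$. The sign $R_i^0$ is still uniform and independent of $U_i$. The conditional mean of $J_i(R^0_i)$ is therefore

$$
\operatorname{sgn}(F_i)\,\mathbb P\big(U_i<|F_i|\ \big|\ F_i\big)=F_i+o(1),
$$

with a uniform error. Finally, (17), (19) and dominated convergence give

$$
\mathbb E\big[F_i\,\chi_{I\setminus\{i\}}(R^0_s)\big]
=\hat p(I)\int_0^\infty e^{-u}e^{-(|I|-1)u}\,du+O(\Delta^2)+o(1)
=\frac{\hat p(I)}{|I|}+O(\Delta^2)+o(1).
$$

Summing over $i\in I$ proves Claim 3.

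Adding Claims 1 and 3 gives (18) and completes the proof. ∎
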